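# Spatially adapted acceleration and percolation: when the O(1/N) term can be removed

Claude

*Autonomous unpublished manuscript*

Primal–dual methods for partially strongly convex problems have the mixed rate $O(1/N^2)+O(1/N)$. We study when the second term can be removed on pixel grids, uniformly in the data and the image size, by methods that move information a bounded distance per iteration. For anisotropic total variation (TV) with arbitrary pixelwise factors of strong convexity, a path-packing number gives the optimal worst-case error, up to logarithmic factors in the error and in $N$. If strong convexity is lost on a random set of density $p$, the optimal exponent drops from 2 to 1 exactly when $p$ exceeds the site percolation threshold $p_c\approx0.593$. For masks made of blocks of even side, this transition occurs already in TV inpainting. Below $p_c$, an explicit pixelwise method inpaints at the rate $O(1/N^2)$, although the problem is not strongly convex. For general data terms, even blocks and $p\ne p_c$, isotropic TV has the same transition. Finally, no local method improves on $O(1/N)$ for $\mathrm{TGV}^2$ denoising with $\beta>\alpha/2$, even on the strongly convex block.

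## 1. Introduction

Many imaging problems have the form

$$\min_x\ \sum_j G_j(x_j)+F(Kx), \tag{1.1}$$

where $j$ runs over $n$ pixels, $K$ is a difference operator, and $G_j$ is strongly convex with a factor $\gamma_j\ge0$. The primal–dual hybrid gradient method (PDHGM) solves (1.1) at the rate $O(1/N)$, and can be accelerated to $O(1/N^2)$ if all the factors are positive [1, 2]. They are not all positive in inpainting, or in denoising with second-order total generalised variation ($\mathrm{TGV}^2$) [3].

Valkonen and Pock [4] accelerated the strongly convex part of such problems. Valkonen [5] went on to give every pixel its own step length, adapted to its own factor. Both works arrive at the mixed rate $O(1/N^2)+O(1/N)$, whose second term also affects the strongly convex blocks. They leave open whether that term is due to the methods or to the imaging problems themselves.

General lower bounds for saddle point problems [6] do not decide this, because they choose $K$ adversarially. Linear convergence results [7, 8] do not decide it either, because their constants depend on the instance and its size. We therefore fix the imaging operator, and ask for estimates that are uniform in the data and in $n$. We use the local model of distributed computing [9], which also underlies lower bounds for decentralised optimisation [10]. It contains the methods of [4, 5] with pixelwise proximal maps, for all step length and sampling rules that do not depend on the data.

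Our main finding is that strong convexity adds up along paths. A pixel with $\gamma_j=0$ does no harm unless it lies on a long path with a small sum of factors. In Section 2 we turn this into upper and lower bounds for anisotropic TV and every profile $(\gamma_j)$. They match up to logarithmic factors in the error and in $N$. The upper bound uses exact solves on subdomains, and its proof is in Appendix A.

For inpainting with small holes, such solves are unnecessary. In Section 3 we restart the PDHGM with each step length proportional to the size of the surrounding hole. This gives the rate $O(1/N^2)$ whenever the mean hole size is bounded. In Section 4 we treat random masks, and show that full acceleration ends at the percolation threshold. Section 5 concerns the isotropic regularisers used in [5]. In particular, it shows that the $O(1/N)$ term is unavoidable for $\mathrm{TGV}^2$ denoising with the parameters used there.

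All lower bounds are for worst-case data, and for images whose side is at least a constant multiple of $N$.

## 2. Local methods under pixelwise strong convexity

### 2.1. Background

Let $V=\{1,\dots,m\}^2$ and $n=m^2$. Edges join horizontal and vertical neighbours, and $\sum_{ij}$ counts each edge once. Distances are taken in the maximum norm. We write $\chi_A$ for the indicator of $A$, and $\gamma(A):=\sum_{j\in A}\gamma_j$. Until Section 5 we study

$$\min_{x\in[0,1]^V}\ P(x):=\sum_jG_j(x_j)+\alpha\sum_{ij}|x_i-x_j|. \tag{P}$$

Except in Section 5.1, we assume $0<\alpha\le1/16$. The TV parameter in [5] is at most $0.01$ in this scaling.

We say that (P) has the *profile* $\gamma\in[0,1]^V$ if every $G_j(t)-\gamma_jt^2/2$ is convex and continuous on $[0,1]$. Any solution $\widehat x$ then satisfies

$$\mathcal G(x):=P(x)-\min P\ \ge\ \tfrac12\|x-\widehat x\|_\gamma^2,\qquad \|w\|_\gamma^2:=\sum_j\gamma_jw_j^2. \tag{2.1}$$

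A *flow* is a family $y_{ij}=-y_{ji}\in[-\alpha,\alpha]$ on the edges. With $(Kx)_{ij}=x_i-x_j$, its outflow at $i$ is $(K^*y)_i=\sum_jy_{ij}$. A point $\widehat x$ solves (P) if some flow satisfies

$$-(K^*y)_j\in\partial G_j(\widehat x_j)\ \text{ for all }j,\qquad y_{ij}=\alpha\ \text{ whenever }\widehat x_i>\widehat x_j. \tag{OC}$$

The PDHGM with pixelwise step lengths [11] is

$$\begin{aligned}x_j^{k+1}&:=\operatorname*{arg\,min}_{t\in[0,1]}\ G_j(t)+t\,(K^*y^k)_j+\frac{(t-x_j^k)^2}{2\tau_j},\\ y_{ij}^{k+1}&:=\operatorname{proj}_{[-\alpha,\alpha]}\big(y^k_{ij}+\sigma_{ij}(K(2x^{k+1}-x^k))_{ij}\big).\end{aligned} \tag{2.2}$$

We always take $y^0=0$ and $\sigma_{ij}=1/(4\tau_i+4\tau_j)$. Then $\sum_{ij}\sigma_{ij}(x_i-x_j)^2\le\sum_jx_j^2/\tau_j$, which is the step length condition of the ergodic estimate [2, Theorem 1]. We maximise that estimate over the dual variable and use $\sum_{ij}\sigma_{ij}^{-1}\le16\sum_j\tau_j$. For the average $\widetilde x$ of $x^1,\dots,x^M$ and any solution $\widehat x$, this gives

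$$\mathcal G(\widetilde x)\le\frac1M\sum_j\Big(\frac{|x_j^0-\widehat x_j|^2}{\tau_j}+16\alpha^2\tau_j\Big). \tag{2.3}$$

The letters $c$ and $C$ denote positive constants. They depend only on $\alpha$ and, where these occur, on the parameters $\beta$, $p$ and $b$.

### 2.2. Local methods

**Definition 2.1.** A method is *$N$-local* if its output at each pixel is a function of the data terms within distance $N$ of that pixel, and of a shared random seed. These functions may depend in any way on $m$, $\alpha$ and the whole profile $\gamma$. We set

$$e_N(\gamma):=\inf_{N\text{-local methods}}\ \ \sup_{\text{problems with profile }\gamma}\ \mathbb E\,\mathcal G(x).$$

For example, $N$ iterations of (2.2) form an $N$-local method. This remains true under over-relaxation, averaging, scheduled restarts and random block sampling. Taking $\tau_j=1/\alpha$ in (2.3) gives

$$e_N(\gamma)\le17\alpha n/N. \tag{2.4}$$

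### 2.3. The optimal error

**Definition 2.2.** For $R>0$, a *wire of reach $R$* is a simple path in the grid whose ends are at distance at least $R$. We set

$$W_R(\gamma):=\max_\Pi\ \sum_{\pi\in\Pi}\frac1{1+\gamma(\pi)},$$

where $\Pi$ runs over the families of pixel-disjoint wires of reach $R$.

**Theorem 2.1.** *For every profile $\gamma\in[0,1]^V$ and every $2\le N\le m$,*

$$\frac{\alpha^2}{20}\,W_{N+1}(\gamma)\ \le\ e_N(\gamma)\ \le\ C\log N\cdot W_{cN/\log N}(\gamma). \tag{2.5}$$

**Example 2.1.** Let $R\le m/2$ be a positive integer. Cutting the rows into straight wires gives

$$W_R(\gamma)\ge n/(12R^2). \tag{2.6}$$

Convexity of $t\mapsto1/t$ gives $W_R(\gamma)\le\sum_j(R+R^2\gamma_j)^{-1}$, which is a pixelwise form of the mixed rate. This bound can be far from sharp. For a chequerboard of zeros and ones it has order $n/R$, while $W_R$ has order $n/R^2$.

The upper bound in (2.5) is proved in Appendix A.

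*Proof of the lower bound.* Take a family attaining $W_{N+1}$. The adjacency graph of its wires is planar. By the five colour theorem, some subfamily $\Pi$ of pairwise non-adjacent wires carries a fifth of the value. Let $D$ be the union of these wires. Set $y_{ij}=\alpha$ for $i\in D$ and $j\notin D$, and $y=0$ on edges that do not join $D$ to its complement.

For each wire choose, independently and with equal probabilities,

$$t_\pi=\tfrac12\pm\delta_\pi,\qquad\delta_\pi:=\frac{\alpha}{2(1+\gamma(\pi))}.$$

Let $G_j(t):=\frac{\gamma_j}2\big(t-\frac12\chi_D(j)\big)^2-(K^*y)_j\,t$, and add $\alpha|t-t_\pi|$ at the first pixel $s_\pi$ of each wire. Then $P=Q+\sum_\pi P_\pi$, where

$$P_\pi(x)=\alpha|x_{s_\pi}-t_\pi|+\alpha\sum_{ij\in\pi}|x_i-x_j|+\sum_{j\in\pi}\frac{\gamma_j}2\big(x_j-\tfrac12\big)^2.$$

The remainder $Q$ consists of the terms $\gamma_jx_j^2/2$ outside $D$, and the terms $\alpha|x_i-x_j|-y_{ij}(x_i-x_j)$ on the other edges. So $Q\ge0$, and $Q$ vanishes at $\widehat x:=\sum_\pi t_\pi\chi_\pi$.

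Put $\mu_\pi:=\max_{j\in\pi}|x_j-t_\pi|$. The first two terms of $P_\pi(x)$ add up to at least $\alpha\mu_\pi$. By convexity, the third is at least $P_\pi(\widehat x)-\gamma(\pi)\delta_\pi\mu_\pi$. Hence

$$P(x)-P(\widehat x)\ge\frac\alpha2\sum_\pi\mu_\pi.$$

The output of an $N$-local method at the last pixel of $\pi$ is independent of $t_\pi$. Therefore $\mathbb E\mu_\pi\ge\delta_\pi$, and the claim follows. □

## 3. A pixelwise method for inpainting

Inpainting is the special case

$$G_j(t)=\frac{\gamma_j}2(t-f_j)^2,\qquad\gamma_j\in\{0,1\},\quad f_j\in[0,1]. \tag{INP}$$

We call a pixel *known* if $\gamma_j=1$, and *missing* otherwise. A *hole* is a connected component of missing pixels. Let $h_j$ be the number of pixels in the hole containing $j$, with $h_j=1$ for known pixels.

### 3.1. Growth on the holes

The solution need not be unique on a hole. Nevertheless, $1/h_j$ can take the role of a factor of strong convexity.

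**Lemma 3.1.** *Assume (INP). For every $x\in[0,1]^V$ there is a solution $\widehat x$ with*

$$\sum_j\frac{|x_j-\widehat x_j|^2}{h_j}\le\frac2\alpha\,\mathcal G(x). \tag{3.1}$$

*Proof.* Minimise $P$ over the points that agree with $x$ on the known pixels. Let $x'$ be the minimiser closest to $x$ in the Euclidean norm.

For a hole $H$, let $\Phi_H$ be the sum of the TV terms that meet $H$, and put $w=(x-x')\chi_H$. Convexity and the layer-cake formula for the directional derivative give

$$\Phi_H(x)-\Phi_H(x')\ge\Phi_H'(x';w)=\int_0^\infty\Big(\Phi_H'(x';\chi_{\{w>t\}})+\Phi_H'(x';-\chi_{\{w<-t\}})\Big)\,dt.$$

Each derivative under the integral is a non-negative integer multiple of $\alpha$. It cannot vanish for a non-empty layer. Indeed, $\Phi_H$ is piecewise linear, so a small step in that direction would give a minimiser closer to $x$. Summing over the holes, we obtain

$$P(x)-P(x')\ge\alpha\sum_H\max_H|x-x'|\ge\alpha\sum_H\max_H|x-x'|^2. \tag{3.2}$$

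Now let $\widehat x$ be the solution closest to $x'$. Let $\epsilon_H$ be the maximum of $|x-\widehat x|$ over the known neighbours of $H$, or zero if there are none. We claim that $|x'-\widehat x|\le\epsilon_H$ on $H$.

Suppose $\max_H(x'-\widehat x)>\epsilon_H$, and let $A\subset H$ be the set where this maximum is attained. Replace $x'$ by $x'-t\chi_A$ and $\widehat x$ by $\widehat x+t\chi_A$, for small $t>0$. On each edge leaving $A$, the two differences move towards each other by equal amounts. The sum of the two objective values therefore does not increase. Neither value can decrease, so $\widehat x+t\chi_A$ is a solution closer to $x'$, a contradiction. The other sign is symmetric.

A known pixel borders at most four holes, so $\sum_H\epsilon_H^2\le4\|x-\widehat x\|_\gamma^2$. By (3.2) and (2.1), the left-hand side of (3.1) is at most

$$\frac2\alpha\big(P(x)-P(x')\big)+9\|x'-\widehat x\|^2_\gamma\le\frac2\alpha\big(P(x)-P(x')\big)+18\,\mathcal G(x').$$

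Since $18\le2/\alpha$, this proves (3.1). □

### 3.2. Step lengths and convergence

Restarting under a growth condition is a standard device [8, 12], and integrality has been used to bound growth constants for linear programs [13]. Lemma 3.1 supplies a growth condition that is pixelwise and independent of the data. We use it to choose the step lengths.

**Algorithm 1** (PDHGM with hole-adapted step lengths)

1. Compute the hole sizes $h_j$, and set $x:=0$.
2. For $M=1,2,4,8,\dots$:
   - set $\tau_j:=\alpha^{-1}\min\{1,\,16h_j/M\}$;
   - run $M$ iterations of (2.2) from $(x,0)$;
   - replace $x$ by the average of these $M$ primal iterates.

Each iteration takes $O(1)$ arithmetic operations per pixel.

**Theorem 3.1.** *For every mask and all data in (INP), the point $x$ held by Algorithm 1 after a total of $N\ge1$ iterations satisfies*

$$\tfrac12\|x-\widehat x\|^2_\gamma\le\mathcal G(x)\le\frac{136\alpha}{N^2}\sum_j\min\{N,\,64h_j\}.$$

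*Proof.* Set $S(M):=M^{-1}\sum_j\min\{1,16h_j/M\}$. Let $\mathcal G_M$ be the error after the stage of length $M$. We apply (2.3) with the solution given by Lemma 3.1 for the starting point of that stage.

In the first term of (2.3), the pixels with $16h_j\le M$ contribute at most $\mathcal G_{M/2}/8$, by (3.1). There are no such pixels when $M=1$. The other pixels contribute at most $\alpha S(M)$. The second term equals $16\alpha S(M)$. Thus

$$\mathcal G_1\le17\alpha S(1),\qquad\mathcal G_M\le\tfrac18\mathcal G_{M/2}+17\alpha S(M).$$

As $S(M/2)\le4S(M)$, induction gives $\mathcal G_M\le34\alpha S(M)$. The last completed stage has $M>N/4$, and $S$ is decreasing. □

### 3.3. A lower bound from inpainting data

The lower bound of Theorem 2.1 uses linear terms at pixels with $\gamma_j=0$, which (INP) does not allow. We replace them by a chequerboard image, whose forces on the holes cancel.

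Let $d_N(\gamma)$ be the infimum over $N$-local methods of the supremum over data $f$ of $\mathbb E\|x-\widehat x\|_\gamma^2$ for (INP). This measures only the error on the known pixels. By (2.1), $d_N\le2e_N$.

**Lemma 3.2.** *Suppose $V$ is divided into $2\times2$ cells, on each of which the mask is constant. Take disjoint paths of cells, each with at least two cells. Suppose that every path starts in a known cell and contains at most $k$ known cells. Let $Z$ be the number of known cells on these paths at distance more than $N$ from all starting cells. Then*

$$d_N(\gamma)\ge\frac{\alpha^2Z}{16k^2}.$$

*Proof.* Call a pixel even or odd according to the sum of its coordinates. We first turn each path of cells into a path of pixels. Between consecutive cells, use the edge from an odd pixel of the earlier cell to an even pixel of the later one. Inside a cell, step from the even entry pixel to the odd exit pixel, which is always adjacent to it.

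Define a flow $y^0$ by the following rules.

- An edge with a known end carries $\alpha$ from its even end to its odd end, unless it is a path edge inside a known cell.
- In a missing cell, an edge along a side that faces a known cell carries $\alpha$ from its odd end to its even end.
- All other edges carry zero.

Consider a missing pixel, and a side of its cell that contains it and faces a known cell. The edge across this side and the edge along it carry opposite outflows. Hence $K^*y^0=0$ at all missing pixels. Moreover, every path edge carries $0$ or $-\alpha$ in the direction of the path.

Let $\delta:=\alpha/(2k)$. On each path edge, add to $y^0$ the amount $\delta$ times the number of known pixels later on the path. This amount is at most $\alpha$, so the result $y^1$ is a flow. It also has $K^*y^1=0$ at missing pixels.

For $s\in\{0,1\}$, define $\widehat x^s$ as follows. At known pixels off the paths, it equals $3/4$ if the pixel is even and $1/4$ if it is odd. Everywhere else it equals $1/2+s\delta$. Set $f^s:=\widehat x^s+K^*y^s$. These data lie in $[0,1]$, because $4\alpha\le1/4$.

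Every jump of $\widehat x^s$ descends from an even to an odd pixel, along an edge with a known end off the paths. So (OC) holds, and $\widehat x^s$ is a solution for $f^s$.

At every known path pixel other than the first, $K^*(y^1-y^0)=-\delta$. The two sets of data therefore differ only in the starting cells. Each of the $Z$ cells contains a known pixel where the two solutions differ by $\delta$, but where the output has the same law for both. Averaged over $s$, the expected squared error there is at least $\delta^2/4$. □

## 4. Random masks

### 4.1. Assumptions and facts from percolation

Fix an integer $b\ge1$ dividing $m$, and $p\in[0,1)$. Divide $V$ into $b\times b$ blocks. Independently for each block, set $\gamma=0$ on it with probability $p$, and $\gamma=1$ otherwise. The case $b=1$ is the loss of single pixels.

The missing blocks are the open sites of Bernoulli site percolation on $\mathbb Z^2$. Let $p_c$ be its threshold. We use the following classical facts [14; 15, Chapters 5, 6 and Theorem 11.1].

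- **(F1)** If $p<p_c$, the size of the open cluster of a site has finite moments of all orders.
- **(F2)** There is $q<1$ such that, for $p\le p_c$ and $r\ge1$, an open path joins $[-r,r]^2$ to the outside of $[-2r,2r]^2$ with probability at most $q$.
- **(F3)** If $p>p_c$, the expected maximal number of disjoint open left–right crossings of an $L\times L$ square is at least $cL$.

For an integer $r\ge1$, divide $V$ into $r\times r$ *tiles*, truncated at the border. The *box* of a tile consists of the pixels within distance $r$ of it. A *crossing* of the box is a path in the box from the tile to a pixel at distance exactly $r$ from the tile. Every pixel lies in at most nine boxes.

### 4.2. Wires at and below the threshold

**Lemma 4.1.** *If $p\le p_c$ and $1\le R\le m$, then $\mathbb E\,W_R(\gamma)\le Cn\log(2R)/R^2$.*

*Proof.* For each box at scale $r$, take the maximal number of disjoint crossings made of missing pixels. Let $Z_r$ be the sum of these numbers. We first show that $\mathbb EZ_r\le Cn/r^2$.

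For $r<20b$ this is trivial. For larger $r$, each such crossing of a given box gives an open path of blocks across a fixed annulus as in (F2). By the van den Berg–Kesten inequality [16], there are $k$ disjoint such paths of blocks with probability at most $q^k$. By Menger's theorem, the number of disjoint pixel crossings is at most $b^2$ times the number of disjoint block paths. Each box therefore contributes at most $C$ in expectation.

Since $W_R\le n$, we may assume $R\ge18$. Fix a family of disjoint wires of reach $R$, and let $r\le R/18$. Each wire meets at least $R/r$ tiles, and contains a crossing of the box of each. Its known pixels lie in at most $9\gamma(\pi)$ boxes. If $\gamma(\pi)\le R/(18r)$, at least $R/(2r)$ of these crossings thus consist of missing pixels. The family contains at most $2rZ_r/R$ such wires.

The wires with $\gamma(\pi)>R/18$ contribute at most $18n/R^2$ to $W_R$. For any other wire, take the largest power of two $r\le R/18$ with $\gamma(\pi)\le R/(18r)$. Maximality gives $1+\gamma(\pi)\ge R/(36r)$. Hence

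$$W_R\le\frac{18n}{R^2}+\sum_{r=2^i\le R/18}\frac{72r^2Z_r}{R^2}.$$

Taking expectations proves the claim. □

### 4.3. The threshold for acceleration

We write $\asymp$ for equality up to constant factors.

**Theorem 4.1.** *Consider (P) with the random profile of Section 4.1. Let $N\ge2$ and $m\ge CN$. With expectations taken over the mask, the following hold.*

*(i) If $p<p_c$, then $N$ iterations of Algorithm 1 on (INP) give $\mathbb E\sup_f\mathcal G(x)\le Cn/N^2$. If $b$ is even, this is optimal: $\mathbb E\,d_N\asymp n/N^2$.*

*(ii) If $p\le p_c$, then $cn/N^2\le\mathbb E\,e_N\le Cn\log^4N/N^2$.*

*(iii) If $p>p_c$, then $\mathbb E\,e_N\asymp n/N$. If $b$ is even, also $\mathbb E\,d_N\asymp n/N$.*

*Proof.* (i) The upper bounds follow from Theorem 3.1, since $\mathbb Eh_j\le C$ by (F1).

For the lower bound, cut the rows of $2\times2$ cells into vertically aligned segments of $4N$ cells. Keep the segments whose first cell is known. The middle half of each segment is at distance more than $N$ from all first cells. Any two given cells are both known with probability at least $(1-p)^2$. Lemma 3.2 therefore applies with $k=4N$ and $\mathbb EZ\ge cn$.

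(ii) Combine Theorem 2.1 with (2.6) and Lemma 4.1.

(iii) The upper bounds follow from (2.4). Put $L=N+2$, and place in $V$ a regular array of at least $cn/N^2$ disjoint squares of $3L\times3L$ blocks. In the central $L\times L$ part of each square, choose a maximum family of disjoint left–right crossings by missing blocks. The choice is to depend only on that part.

By (F3), the expected total number of crossings is at least $cn/N$. Each contains a wire of reach $N+1$ with $\gamma(\pi)=0$. Theorem 2.1 gives $\mathbb E\,e_N\ge cn/N$.

Now let $b$ be even. Extend each crossing by one block to the left and one to the right. Given the crossings, both added blocks are known with probability $(1-p)^2$. In that case, take a path of cells that starts in the left block, runs through the crossing, and ends in the right block, with only its two end cells known. These paths are disjoint. Every last cell is at horizontal distance more than $N$ from every first cell. Lemma 3.2 applies with $k=2$ and $\mathbb EZ\ge cn/N$. □

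**Remark 4.1.** For every $p\in(0,1)$, the pixelwise mixed bound in Example 2.1 has order $n/N$. For $p<p_c$, Algorithm 1 improves on it by a factor of order $N$, at the same cost per iteration.

## 5. Isotropic regularisers

Let $\nabla$ be the forward difference gradient, and $\mathcal E$ the symmetrised backward difference gradient. Differences that would leave $V$ are set to zero. All pointwise norms are now Euclidean.

### 5.1. TGV² denoising

For $\alpha,\beta>0$, the problem is

$$\min_{v,w}\ \frac12\|v-f\|^2+\alpha\sum_j|(\nabla v-w)_j|+\beta\sum_j|(\mathcal Ew)_j|. \tag{TGV}$$

It is strongly convex in the image $v$, but not in the vector field $w$. We build wires out of $w$.

**Theorem 5.1.** *Let $\beta>\alpha/2$, $N\ge1$ and $m\ge CN$. For every $N$-local method there are data with $\|f\|_\infty\le4\beta+6\alpha$ for which its output satisfies*

$$\mathbb E\|v-\widehat v\|^2\ge cn/N.$$

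*Proof.* We use functions of the column index $i$ alone that vanish near the left and right borders. The vector and tensor fields have only their first component non-zero. Let $\operatorname{Sign}$ be the subdifferential of $|\cdot|$. Then $(v,w)$ solves (TGV) if there is $\psi$ such that, with $\phi_i:=\psi_i-\psi_{i+1}$,

$$\psi_i\in\beta\operatorname{Sign}(w_i-w_{i-1}),\quad\phi_i\in\alpha\operatorname{Sign}(v_{i+1}-v_i-w_i),\quad f_i=v_i+\phi_{i-1}-\phi_i. \tag{5.1}$$

Put $r=\lceil2\beta/\alpha\rceil$, $\epsilon=\min\{\alpha,2\beta-\alpha\}$, $A=2(r+1)\alpha$ and $L=N+2$. For $s\in\{0,\epsilon\}$ we construct a pattern around $i=0$. Let

$$\psi_{-1}=\beta-\alpha,\quad\psi_0=\beta,\quad\psi_{L+r}=-\beta,\qquad\psi_i=\begin{cases}\beta-\epsilon+s,&1\le i\le L\text{ odd},\\ \beta-\epsilon+s-\alpha,&1\le i\le L\text{ even}.\end{cases}$$

Set $\psi_i=0$ for $i\le-1-r$ and for $i\ge L+2r$, and interpolate linearly elsewhere. Then $|\psi|\le\beta$ and $|\phi|\le\alpha$. Moreover,

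$$\phi_{-1}=-\alpha,\qquad\phi_0=\epsilon-s,\qquad\phi_i=(-1)^{i+1}\alpha\quad(1\le i<L).$$

Let $w_i=2s$ for $0\le i<L+r$, and let

$$v_0=-s,\quad v_1=s,\quad v_i=(-1)^iA\ \ (2\le i<L),\quad v_i=-2s(L+r-i)\ \ (L\le i\le L+r).$$

All other values of $v$ and $w$ are zero.

The field $w$ can only jump up at $0$ and down at $L+r$, where $\psi$ equals $\beta$ and $-\beta$ respectively. The residual $v_{i+1}-v_i-w_i$ equals $-s$ at $i=-1$. It has the sign $(-1)^{i+1}$ for $1\le i<L$, and it vanishes elsewhere. So the first two conditions in (5.1) hold. We define $f$ by the third, which gives $|f|\le A+2\alpha\le4\beta+6\alpha$.

We find $f_0=-\alpha-\epsilon$ and $f_1=\epsilon-\alpha$. Thus $f_i$ depends on $s$ only for $L\le i\le L+r$, whereas the solution has $\widehat v_0=-s$.

Place copies of the pattern at intervals of $2L+3r+3$ columns, with independent uniform choices of $s$. Their supports are separated, so (5.1) continues to hold. The optimal image is unique by strong convexity. In column $0$ of each copy, the output of an $N$-local method is independent of that copy's $s$. Its expected squared error is therefore at least $\epsilon^2/4$ at each of at least $cn/N$ pixels. □

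**Remark 5.1.** The theorem covers the parameters $(\beta,\alpha)=(4.4,4)$ of [5], and their high-resolution rescaling. All primal and dual variables in the construction are pointwise bounded. The averaged PDHGM therefore attains $O(n/N)$ on these data [2], so the bound is sharp for them.

**Remark 5.2.** Global adaptation of scalar parameters does not help. Let $s$ alternate between the copies. The neighbourhoods of column $0$ are then identical in all copies, but the solutions there are not. This single image gives the lower bound for every deterministic translation-invariant $N$-local rule, even if its scalar parameters are chosen from the whole image.

### 5.2. Isotropic TV

Let $e_N^{\rm iso}$ be defined like $e_N$, with the regulariser $\alpha\sum_j|(\nabla x)_j|$ in (P). The *stencil* of $j$ consists of $j$ and its right and upper neighbours in $V$.

**Theorem 5.2.** *Take the random profile of Section 4.1, with $N\ge2$ and $m\ge CN$. If $p<p_c$, then $\mathbb E\,e^{\rm iso}_N\le Cn\log^3N/N^2$. If $p>p_c$ and $b$ is even, then $\mathbb E\,e_N^{\rm iso}\ge cn/N$.*

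The upper bound is proved in Appendix A.

*Proof of the lower bound.* The proof of Theorem 4.1(iii) gives, in expectation, at least $cn/N$ disjoint paths of missing cells whose end cells are more than $N$ apart. Join two cells if they meet a common stencil. The resulting graph is the triangular lattice, which is planar. We may thus keep a fifth of the paths, such that no stencil meets two of them. Let $D$ be their union.

Set $y=\alpha\nabla\chi_D/|\nabla\chi_D|$ where the denominator is non-zero, and $y=0$ elsewhere. Let $s_\pi$ and $s'_\pi$ be the lower left pixels of the two end cells of $\pi$. Choose $t_\pi\in\{0,1\}$ independently and uniformly. The objective

$$P(x)=\tfrac12\|x\|_\gamma^2+\sum_j\big(\alpha|(\nabla x)_j|-\langle y_j,(\nabla x)_j\rangle\big)+\alpha\sum_\pi|x_{s_\pi}-t_\pi|$$

has the profile $\gamma$, because the linear terms are separable. It is non-negative and vanishes at $\sum_\pi t_\pi\chi_\pi$.

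The lower left pixels of consecutive cells are joined by two edges whose stencils lie inside $\pi$, and $y=0$ on those stencils. Hence $\mathcal G(x)\ge\frac{\alpha}{\sqrt2}\sum_\pi|x_{s'_\pi}-t_\pi|$. For an $N$-local method, each summand has expectation at least $1/2$. □

## Conclusions

For local methods, whether the $O(1/N)$ term of [4, 5] can be removed depends on how the variables without strong convexity are connected. It can be removed for anisotropic TV inpainting below the percolation threshold, with pixelwise step lengths and restarts alone. It cannot be removed above the threshold for masks of even blocks, or for $\mathrm{TGV}^2$ denoising with $\beta>\alpha/2$.

Several questions remain open. For single-pixel masks above $p_c$, our lower bound needs general data terms, and we do not know whether (INP) has the same threshold. The upper bounds for general profiles, at $p=p_c$, and for isotropic TV use exact subdomain solves, and we do not know whether pixelwise steps attain them. Finally, our lower bounds do not apply to non-local steps such as Fourier or multigrid preconditioning.

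## A. Proofs of the upper estimates

We use the damped additive Schwarz method, and analyse it by decomposing the error, in the manner of Tai and Xu [17]. For dual TV denoising, Park [18] proved linear convergence of this method down to a threshold that depends on the overlap. The new ingredient here is a partition of unity that comes from path packing and varies with the level of the error.

Take the tiles and boxes $B$ of Section 4.1 at an integer scale $R\ge1$. Start from $x_j^0\in\arg\min G_j$, so that $\mathcal G(x^0)\le2\alpha n$. Given $x$, let $x^B$ be the least-norm minimiser of $P$ among the points that equal $x$ outside $B$. One *sweep* is

$$x^+:=x+\frac1{16}\sum_B(x^B-x).$$

A run of $k$ sweeps is $3Rk$-local.

Colour the boxes by their tile indices modulo 4. No TV term meets two boxes of the same colour, and $x^+$ is the average of the sixteen single-colour updates. By convexity,

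$$P(x^+)-P(x)\le\frac1{16}\sum_B\big(P(x^B)-P(x)\big). \tag{A.1}$$

We also use that a convex function $g$ and weights $\theta_B\ge0$ with sum one satisfy

$$\sum_B\big(g(z+\theta_Bu)-g(z)\big)\le g(z+u)-g(z). \tag{A.2}$$

*Proof of the upper bound in Theorem 2.1.*

**Cut-off functions.** For $\lambda\in(0,1]$, let $\nu_B(\lambda)$ be the maximum of $\sum_\pi(1-\lambda\gamma(\pi))$ over families of disjoint crossings of $B$. This is a minimum-cost flow problem with unit vertex capacities, so fractional families give the same value. Linear programming duality yields $\ell\ge0$ on $B$ with

$$\ell(B)=\nu_B(\lambda),\qquad\ell(\pi)+\lambda\gamma(\pi)\ge1\ \text{ for every crossing }\pi.$$

We may choose $\ell$ piecewise affine in $\lambda$. Set $\omega^{B,\lambda}:=(\ell+\lambda\gamma)\chi_B$.

Let $a(j)$ be the least $\omega^{B,\lambda}$-weight of a path from the tile of $B$ to $j$, not counting its last pixel. The function $\xi_B^\lambda:=\max\{0,1-a\}$ equals one on the tile and zero outside $B$. Across an edge $ij$ it changes by at most $\omega_i^{B,\lambda}+\omega_j^{B,\lambda}$. Since $\sum_B\xi^\lambda_B\ge1$, the partition of unity $\theta_B^\lambda:=\xi_B^\lambda/\sum_{B'}\xi_{B'}^\lambda$ satisfies

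$$\sum_B|\theta_B^\lambda(i)-\theta_B^\lambda(j)|\le2\sum_B\big(\omega_i^{B,\lambda}+\omega_j^{B,\lambda}\big). \tag{A.3}$$

**Decomposition of the error.** Put $w=\widehat x-x$ and

$$w_j^B:=\operatorname{sign}(w_j)\int_0^{|w_j|}\theta_B^{t/9}(j)\,dt.$$

Then $w^B$ is supported in $B$, the point $x+w^B$ is feasible, and $\sum_Bw^B=w$. The inequality (A.2) applies to each data term.

On an edge, write $w_i^B-w_j^B=u_B+q_B$ as follows. If $w_iw_j\le0$, take $q_B=0$. Otherwise take

$$q_B:=\operatorname{sign}(w_i)\int_0^{\min\{|w_i|,|w_j|\}}\big(\theta_B^{t/9}(i)-\theta_B^{t/9}(j)\big)\,dt.$$

In both cases the $u_B$ have a common sign and add up to $w_i-w_j$, so (A.2) applies to them. The remainders cost at most $\alpha\sum_B|q_B|$.

We sum these costs using (A.3). Every pixel has at most four edges and lies in at most nine boxes. With $I:=\sum_B\int_0^1\nu_B(\lambda)\,d\lambda$, we get

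$$\begin{aligned}\sum_B\big(P(x+w^B)-P(x)\big)&\le-\mathcal G(x)+8\alpha\sum_B\sum_j\int_0^{|w_j|}\omega_j^{B,t/9}\,dt\\&\le-\mathcal G(x)+72\alpha I+4\alpha\|w\|_\gamma^2\\&\le-\tfrac12\mathcal G(x)+72\alpha I.\end{aligned}$$

The last step uses (2.1) and $\alpha\le1/16$. Since $P(x^B)\le P(x+w^B)$, it follows from (A.1) that after $k$ sweeps

$$\mathcal G(x^k)\le2\alpha n\exp(-k/32)+144\alpha I. \tag{A.4}$$

**Estimation of $I$.** The boxes split into nine classes of disjoint boxes, and every crossing is a wire of reach $R$. For $t\ge0$ we have $\lambda(1+t)(1-\lambda t)\le(1+\lambda)^2/4\le1$. Therefore

$$\sum_B\nu_B(\lambda)\le9\min\{W_R/\lambda,\ n/R\}.$$

Splitting the integral at $\lambda=1/R$ gives $I\le9n/R^2+9W_R\log R$.

Finally take $k=\lceil64\log N\rceil$ and $R=\lfloor N/(3k)\rfloor$. If $R\ge1$, then $R\ge cN/\log N$, and (A.4) with (2.6) proves the claim. If $R=0$, return $x^0$, whose error is at most $CW_1$. □

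*Proof of the upper bound in Theorem 5.2.* Choose $C/R$-Lipschitz functions $\zeta_B\ge0$ with $\sum_B\zeta_B^2=1$, each vanishing beyond distance $R/2$ from its tile. In every hole with at most $R/2$ pixels, fix one pixel, and let $\rho$ map the hole to it. Elsewhere set $\rho(j)=j$. Then $\theta_B:=(\zeta_B\circ\rho)^2$ is a partition of unity subordinate to the boxes.

For a stencil $S$, let $\eta_S:=\min\{1,\max_{j\in S}h_j/R\}$, and let $\bar\theta_B$ be the mean of $\theta_B$ on $S$. At most 27 boxes meet $S$, and

$$|\theta_B-\bar\theta_B|\le C\eta_S\,\bar\theta_B^{1/2}\quad\text{on }S. \tag{A.5}$$

Put $w=\widehat x-x$. On $S$ write $z=\nabla x$, $u=\nabla w$ and $z_t=z+tu$. We estimate

$$\Delta_S:=\int_0^1\Big[\sum_B\big(|z+t\nabla(\theta_Bw)|-|z|\big)-\big(|z_t|-|z|\big)\Big]dt.$$

If $S$ has no known pixel, it lies in a single hole. If this hole has at most $R/2$ pixels, every $\theta_B$ is constant on $S$, and $\Delta_S\le0$ by (A.2). Otherwise $\eta_S\ge1/2$, and trivially $\Delta_S\le C\eta_S^2$.

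Suppose now that $S$ contains a known pixel $i$. Then

$$\nabla(\theta_Bw)=\bar\theta_Bu+w_i\nabla\theta_B+q_B,\qquad q_B:=\nabla\big((\theta_B-\bar\theta_B)(w-w_i)\big).$$

Here $\sum_Bq_B=0$, and $|q_B|\le C\eta_S\bar\theta_B^{1/2}|u|$ by (A.5). The terms $w_i\nabla\theta_B$ cost at most $C\eta_S|w_i|$. For the remaining terms with $\bar\theta_B>0$, convexity gives

$$|z+t\bar\theta_Bu+tq_B|-|z|\le\bar\theta_B\big(|z_t+tq_B/\bar\theta_B|-|z|\big).$$

We bound the right-hand side either by the triangle inequality, or by

$$|a+q|\le|a|+\frac{\langle a,q\rangle}{|a|}+\frac{|q|^2}{2|a|}.$$

In the second case the linear terms cancel in the sum over $B$. That sum therefore exceeds $|z_t|-|z|$ by at most $C\min\{\eta_S|u|,\ \eta_S^2|u|^2/|z_t|\}$. Moreover, $|z_t|\ge|t-t_0||u|$ for some $t_0\in\mathbb R$, while $|u|\le C$ and $\eta_S\ge1/R$. Integration gives

$$\Delta_S\le C\eta_S|w_i|+C\eta_S^2\log(2R).$$

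We now sum over the stencils, and use (A.2) for the data terms. Convexity gives $\int_0^1(P(x+tw)-P(x))\,dt\le-\mathcal G(x)/2$. Each pixel lies in at most three stencils, so Young's inequality and (2.1) yield

$$\sum_B\big(P(x^B)-P(x)\big)\le\sum_B\int_0^1\big(P(x+t\theta_Bw)-P(x)\big)dt\le-\tfrac14\mathcal G(x)+C\log(2R)\sum_S\eta_S^2.$$

By (A.1), after $k$ sweeps,

$$\mathcal G(x^k)\le2\alpha n\exp(-k/64)+C\log(2R)\sum_S\eta_S^2.$$

This holds for all data terms with the given profile, and $\mathbb E\sum_S\eta_S^2\le Cn/R^2$ by (F1). Take $k=\lceil128\log N\rceil$ and $R=\lfloor N/(3k)\rfloor$, again returning $x^0$ if $R=0$. □

## References

[1] A. Chambolle and T. Pock, *A first-order primal-dual algorithm for convex problems with applications to imaging*, J. Math. Imaging Vision **40** (2011), 120–145.

[2] A. Chambolle and T. Pock, *On the ergodic convergence rates of a first-order primal–dual algorithm*, Math. Program. **159** (2016), 253–287.

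[3] K. Bredies, K. Kunisch and T. Pock, *Total generalized variation*, SIAM J. Imaging Sci. **3** (2010), 492–526.

[4] T. Valkonen and T. Pock, *Acceleration of the PDHGM on partially strongly convex functions*, J. Math. Imaging Vision **59** (2017), 394–414.

[5] T. Valkonen, *Block-proximal methods with spatially adapted acceleration* (2016), arXiv:1609.07373.

[6] Y. Ouyang and Y. Xu, *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, Math. Program. **185** (2021), 1–35.

[7] J. Liang, J. Fadili and G. Peyré, *Local linear convergence analysis of primal–dual splitting methods* (2017), arXiv:1705.01926.

[8] D. Applegate, O. Hinder, H. Lu and M. Lubin, *Faster first-order primal-dual methods for linear programming using restarts and sharpness*, Math. Program. **201** (2023), 133–184.

[9] N. Linial, *Locality in distributed graph algorithms*, SIAM J. Comput. **21** (1992), 193–201.

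[10] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, *Optimal algorithms for non-smooth distributed optimization in networks*, Advances in Neural Information Processing Systems **31** (2018).

[11] T. Pock and A. Chambolle, *Diagonal preconditioning for first order primal-dual algorithms in convex optimization*, Proc. ICCV (2011), 1762–1769.

[12] I. Necoara, Yu. Nesterov and F. Glineur, *Linear convergence of first order methods for non-strongly convex optimization*, Math. Program. **175** (2019), 69–107.

[13] O. Hinder, *Worst-case analysis of restarted primal-dual hybrid gradient on totally unimodular linear programs*, Oper. Res. Lett. (2024).

[14] L. Russo, *On the critical percolation probabilities*, Z. Wahrsch. Verw. Gebiete **56** (1981), 229–237.

[15] H. Kesten, *Percolation Theory for Mathematicians*, Birkhäuser, 1982.

[16] J. van den Berg and H. Kesten, *Inequalities with applications to percolation and reliability*, J. Appl. Probab. **22** (1985), 556–569.

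[17] X.-C. Tai and J. Xu, *Global and uniform convergence of subspace correction methods for some convex optimization problems*, Math. Comp. **71** (2002), 105–124.

[18] J. Park, *Pseudo-linear convergence of an additive Schwarz method for dual total variation minimization*, Electron. Trans. Numer. Anal. **54** (2021), 176–197.
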